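# Wyner–Ziv limits for ensembles of window-trained CUSUMs in online change-point detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural network CUSUM trains a score on a sliding window and accumulates it in a CUSUM recursion. We determine how much better training, or an ensemble of such detectors, can gain. Each of $M$ members may compute any integrable increment from the current observation and the previous $w$. Members retain only their CUSUM values beyond the window, and their increments stay fixed as the threshold grows. Performance is measured by the worst-case deficit of the limiting ratio $\log(\mathrm{ARL})/\mathrm{EDD}$ from the Kullback–Leibler divergence. If the first member to cross the threshold raises the alarm, the best ensemble is a Wyner–Ziv code for the post-change distribution, with the window as side information. For a Gaussian mean change in fixed dimension $d$, the optimal deficit is asymptotic to $\frac{2\log M}{dw}(\mathsf c_d/(\mathsf p_dM))^{2/d}$ as $M\to\infty$, where $\mathsf c_d$ and $\mathsf p_d$ are the optimal sphere covering and packing densities. We also find exact high-dimensional limits for Gaussian mean changes of bounded norm and for independent discrete coordinates. In both models, $o(d)$ members do asymptotically no better than one under any continuous, monotone, homogeneous fusion rule.

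## 1 Introduction

An online change-point detector should have a short expected detection delay (EDD) and a long average run length (ARL) between false alarms. When the pre- and post-change densities $f_0,f_1$ are known, CUSUM attains the optimal first-order delay $\log(\mathrm{ARL})/\mathrm{KL}(f_1\|f_0)$ [2]. Usually $f_1$ is unknown and must be learned from the stream.

The NN-CUSUM of Gong, Lee, Cheng and Xie [1] learns it by training a network on a window. They bound the EDD for the maximum mean discrepancy (MMD) loss through the neural tangent kernel (NTK), assuming training from scratch on each window. They suggest that the logistic loss could reach the KL rate, and they leave the ARL analysis open. One may therefore ask what the best loss and architecture can achieve with a given window. Since training starts from a random initialization, one may also ask what is gained by running many networks in parallel.

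Windows and parallel statistics have mostly been studied separately; see [8] for a survey. Window-limited CUSUM plugs in a parameter estimate [3] or a density estimate [4]. For a Gaussian mean, the sample average loses $d/(2w)$ of the KL rate, and James–Stein shrinkage reduces this for small changes [5]. A bank of $M$ charts tuned to a grid, in the manner of [6], loses order $M^{-2/d}$ on a bounded set. Mei [7] sums the CUSUM statistics of separate coordinates, and Cooper and Meyn [9] analyze a single mismatched CUSUM. To our knowledge, the only previous lower bound covering all ensembles of window-trained CUSUMs is Lorden's, which involves neither $w$ nor $M$.

We prove lower bounds that depend on both, with matching constructions. The analysis is first-order: the increments are fixed and the threshold tends to infinity. Theorem 4.3 reduces the problem to dividing the post-change family into cells on which density estimation is easy. For ensembles that stop when any member crosses the threshold, it gives exact constants in three models (Theorems 4.5, 4.7 and 4.8). In the Gaussian models the gains from the window and the ensemble *multiply*. Theorem 4.9 shows, for binary data, that the NTK increments of [1] cannot obtain this product.

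Several tools are classical. Markov processes with prescribed block marginals appear in large deviation theory [14]. Binning is due in this form to Wyner and Ziv [10, 11], and its lattice version is studied in [12, 13]. Our two-point argument is in the spirit of the superefficiency bounds of [15], and covering by random symmetries follows [18].

## 2 Preliminaries

The observations $x_1,x_2,\ldots$ are independent. Their density is $f_0$, which is known, until an unknown time, and $f_\theta$ afterwards. The parameter $\theta$ is unknown and lies in a finite set or a closed Euclidean set $\Theta$. All densities are positive with respect to a common measure. Write $\mathrm{KL}(\theta)=\mathrm{KL}(f_\theta\|f_0)$, and assume it is bounded on bounded sets. The law $\mathbb P_0$ has no change, and $\mathbb P_\theta$ has a change at the start. Logarithms are natural, and $\omega_d$ is the volume of the unit ball.

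A *prior* is a probability measure $\nu$ on $\Theta$ with bounded support. Draw $\theta\sim\nu$, then draw $Y=(x_1,\ldots,x_w)$ and $X=x_{w+1}$ from $f_\theta$. For a Borel set $B\subseteq\Theta$, define
$$
I_w(\nu)=I(\theta;X\mid Y),\qquad \mathcal R_w(B)=\sup_{\nu(B)=1}I_w(\nu).
$$
The conditional mutual information $I_w(\nu)$ is the Bayes KL risk of estimating $f_\theta$ from $w$ observations.

## 3 Ensembles of window-trained CUSUMs

### 3.1 Training and testing

Let $\xi_t$ be i.i.d. seeds, independent of the data. They hold the reference samples, initializations and optimizer randomness. Fix a stride $s\ge1$. At multiples $t>w$ of $s$, member $j$ computes
$$
\eta_t^j=h_j(x_{t-w},\ldots,x_t;\ \xi_{t-w},\ldots,\xi_t),
$$
and $\eta_t^j=0$ at other times. The measurable function $h_j$ is arbitrary, except that $\mathbb E_\theta|h_j|$ must be bounded on bounded sets. The member updates
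$$
S_t^j=(S_{t-1}^j+\eta_t^j)^+,\qquad S_0^j=0.
$$
This includes NN-CUSUM trained from scratch, with any architecture, loss, optimizer and train–test split. Its drift constant is absorbed into $h_j$.

### 3.2 Fusion

A *fusion rule* is a continuous, coordinatewise nondecreasing map $\Psi:[0,\infty)^M\to[0,\infty)$ with $\Psi(cv)=c\Psi(v)$ for $c\ge0$. Weighted sums, top-$k$ sums and voting are examples. The ensemble stops at
$$
\tau_b=\inf\{t:\Psi(S_t^1,\ldots,S_t^M)>b\}.
$$
We call it a *bank* if $\Psi=\max$.

Put $m_j(\theta)=\mathbb E_\theta h_j/s$ and $m(\nu)=\int m\,d\nu$. We require $\Psi(m(\theta)^+)>0$ for at least one $\theta$. This is a weak form of the positive-drift condition in [1].

### 3.3 Detection rate

With $\mathrm{ARL}=\mathbb E_0\tau_b$ and $\mathrm{EDD}=\mathbb E_\theta\tau_b$, define the *rate* and the *deficit* by
$$
\Gamma(\theta)=\limsup_{b\to\infty}\frac{\log\mathbb E_0\tau_b}{\mathbb E_\theta\tau_b},\qquad
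\Delta=\sup_{\theta\in\Theta}\{\mathrm{KL}(\theta)-\Gamma(\theta)\}.
$$
Let $\Delta^{\rm bank}(w,M)$ be the infimum of $\Delta$ over banks with at most $M$ members. Define $\Delta^{\rm any}(w,M)$ likewise, allowing every fusion rule. All limits in $d$ or $M$ are thus taken after $b\to\infty$.

## 4 Theoretical analysis

Proofs are in Appendix A.

### 4.1 Why is there a limit?

The delay is bounded below in terms of the mean increments.

**Lemma 4.1 (EDD lower bound).** For every $\theta$, $\liminf_{b\to\infty}\mathbb E_\theta\tau_b/b\ge1/\Psi(m(\theta)^+)$, with $1/0=\infty$.

To cause a false alarm, the data need not imitate one fixed $f_\theta$. It is enough that their windows imitate a mixture of post-change laws. The apparent parameter may then wander, which saves $I_w(\nu)$ of log-likelihood per observation.

**Lemma 4.2 (ARL upper bound).** The number $a=\limsup_{b\to\infty}b^{-1}\log\mathbb E_0\tau_b$ is finite. For every prior $\nu$,
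$$
a\,\Psi(m(\nu)^+)\le K(\nu):=\int\mathrm{KL}(\theta)\,d\nu-I_w(\nu).\tag{1}
$$

### 4.2 From detectors to density estimators

**Theorem 4.3 (Reduction to estimation on cells).**

(a) If a bank of $M$ members has deficit $\Delta$, then $\Theta$ has a partition into at most $M+1$ Borel cells $B$, each with $\mathcal R_w(B)\le\Delta$.

(b) For any fusion rule and any $\varepsilon\in(0,1)$, there is a partition into at most $(2+2/\varepsilon)^M$ Borel cells with $\mathcal R_w(B)\le\Delta+\varepsilon\sup_\theta\mathrm{KL}(\theta)$.

(c) Let $q_1,\ldots,q_M$ be positive density estimators with risks $r_j(\theta)=\mathbb E_\theta\mathrm{KL}(f_\theta\|q_j(\cdot\mid Y))$. Take $s=1$ and
$$
\eta_t^j=\log\frac{q_j(x_t\mid x_{t-w},\ldots,x_{t-1})}{f_0(x_t)},
$$
and suppose these increments meet the integrability condition. The bank has $\mathrm{ARL}\ge e^b/M$. Whenever $\mathrm{KL}(\theta)>\min_jr_j(\theta)$, its expected delay is at most
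$$
\frac{(1+o(1))\,b}{\mathrm{KL}(\theta)-\min_jr_j(\theta)},
$$
uniformly over the change time and the earlier data. Hence $\Delta^{\rm bank}(w,M)\le\sup_\theta\min_jr_j(\theta)$.

Part (c) is the argument of [3, 4] applied to a bank. The converses (a) and (b) are the new parts.

*Remark 4.1.* The best index $j$ depends on $\theta$ but not on the window, while the estimator $q_j$ sees the window but not $\theta$. These are the roles of the encoder and decoder in Wyner–Ziv coding. No encoder has to be run, since the member with the largest drift tends to reach the threshold first.

### 4.3 Effect of ensemble size: packing and covering

Let $N_{\rm p}(T)$ be the largest number of points in $[0,T]^d$ at mutual distance at least $2$. Let $N_{\rm c}(T)$ be the least number of unit balls covering that cube. The optimal packing and covering densities [17] are
$$
\mathsf p_d=\lim_{T\to\infty}\omega_dN_{\rm p}(T)/T^d,\qquad
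\mathsf c_d=\lim_{T\to\infty}\omega_dN_{\rm c}(T)/T^d.
$$

**Lemma 4.4 (Splitting a covering into packings).** Fix $d$. As $\ell/\varrho\to\infty$, there is a family of at most $(1+o(1))(\mathsf c_d/\mathsf p_d)(\ell/(2\varrho))^d$ periodic, $\ell$-separated subsets of $\mathbb R^d$ whose union has covering radius at most $\varrho$.

Each member rounds the window average to one of these sets. For any $\theta$, some member has a point very close to $\theta$, and its other points are too far away to be confused with that one.

**Theorem 4.5 (Gaussian mean change, fixed dimension).** Let $f_\theta=\mathcal N(\theta,I_d)$, $f_0=\mathcal N(0,I_d)$ and $\Theta=\mathbb R^d$. For fixed $d$, as $M\to\infty$ and uniformly in $w\ge1$,
$$
\Delta^{\rm bank}(w,M)=(1+o(1))\,\frac{2\log M}{d\,w}\left(\frac{\mathsf c_d}{\mathsf p_dM}\right)^{2/d}.
$$

The leading term is $2\log M/(wM^2)$ for $d=1$. For $d=2$ it is $4\log M/(3wM)$, because $\mathsf c_2/\mathsf p_2=4/3$. On this parameter set the sample average has deficit $d/(2w)$, and a finite grid has infinite deficit.

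### 4.4 Effect of dimension

We use the following coding theorem.

**Lemma 4.6 (Wyner–Ziv [10], Wyner [11]).** Let $(A_i,Y_i)$ be i.i.d. copies of $(A,Y)$. A code of length $n$ and size $N$ consists of $N$ decoders, each a function of $Y^n$, and an encoder that selects one of them from $A^n$. Fix $\varepsilon>0$.

(i) Suppose all alphabets are finite, and $U$ is independent of $Y$ given $A$. Let $g(U,Y)$ have expected distortion $D$ under a bounded distortion measure. Then some code has $\log N\le n(I(A;U\mid Y)+\varepsilon)$ and expected total distortion at most $n(D+\varepsilon)$.

(ii) Suppose $(A,Y)$ is bivariate Gaussian and $R>0$. For all large $n$, some code has $\log N\le nR$ and expected squared error at most $n(e^{-2R}\operatorname{Var}(A\mid Y)+\varepsilon)$.

#### 4.4.1 Gaussian mean change

**Theorem 4.7 (Bounded mean change).** Let $f_\theta=\mathcal N(\theta,I_d)$, $f_0=\mathcal N(0,I_d)$ and $\Theta=\{|\theta|\le\delta\}$. Put $\beta_d=d\omega_d^{2/d}/(2\pi e)$, which tends to $1$. For all $d,w,M$,
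$$
\Delta^{\rm bank}(w,M)\ge\frac d2\log\left(1+\frac{\beta_d\,\delta^2\,(M+1)^{-2/d}}{d+w\delta^2}\right).\tag{2}
$$
Fix $\delta>0$, and let $d\to\infty$ with $w\delta^2/d\to\kappa\in(0,\infty)$ and $d^{-1}\log M\to R\in[0,\infty)$. Then
$$
\Delta^{\rm bank}(w,M)\to\frac{\delta^2}{2}\cdot\frac{e^{-2R}}{1+\kappa}.
$$
If $M=o(d)$, then also $\Delta^{\rm any}(w,M)\to\delta^2/(2(1+\kappa))$.

*Remark 4.2.* Shrinking the window average linearly toward each point of a grid of covering radius $\delta e^{-R}$ gives the KL risk bound $(\delta^2/2)/(e^{2R}+\kappa)$. The optimum replaces this denominator by $e^{2R}(1+\kappa)$. For $\kappa=3$ and $e^{2R}=4$, either resource alone loses $1/4$ of the rate $\delta^2/2$. Linear shrinkage loses $1/7$, and the optimal bank loses $1/16$.

#### 4.4.2 Independent coordinates

Let $\{p_\alpha:\alpha\in\mathcal A\}$ be a finite family of positive distributions on a finite alphabet, including $p_0$. Take $f_0=p_0^{\otimes d}$ and $f_\theta=\bigotimes_ip_{\theta_i}$, with $\Theta=\mathcal A^d$. Thus an unknown subset of the coordinates changes.

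For a distribution $\pi$ on $\mathcal A$, draw $A\sim\pi$. Let $Y$ consist of $w$ draws from $p_A$, and let $X$ be one more. Define
$$
D_\pi(R)=\inf\{I(A;X\mid Y,U):I(A;U\mid Y)\le R\},
$$
where $U$ is finite-valued and independent of $(X,Y)$ given $A$.

**Theorem 4.8 (Single-letter formula).** Fix $w$ and the family $\{p_\alpha\}$. If $d^{-1}\log M\to R\in[0,\infty)$ as $d\to\infty$, then
$$
d^{-1}\Delta^{\rm bank}(w,M)\to\sup_\pi D_\pi(R).
$$
If $M=o(d)$, then $d^{-1}\Delta^{\rm any}(w,M)\to\max_\pi I(A;X\mid Y)$, the limit for one member. If $M\ge|\mathcal A|d$, then $\Delta^{\rm any}(w,M)=0$.

The last statement uses Mei's sum rule [7]. It shows that the order $d$ in the preceding statement is sharp.

### 4.5 Effect of the training loss

Call an increment *pairwise* if, given the seeds, it is a sum of terms that each involve at most two stream observations. The idealized increment $\eta_t^{\rm NTK}$, which [1] obtains from the MMD loss, is pairwise for every kernel.

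**Theorem 4.9 (Limit of pairwise increments).** Let $f_0=\mathrm{Bernoulli}(1/2)$, $f_\theta=\mathrm{Bernoulli}(\theta)$ and $\Theta=[0.6,0.9]$. For every $w$, a bank of $M$ members with pairwise increments has
$$
\Delta\ge\frac1{2000(M+1)^2}.
$$
In contrast, $\Delta^{\rm bank}(w,M)\le C\log M/(wM^2)$ for $w\ge1$ and $M\ge2$, with an absolute constant $C$.

## 5 Conclusion

The first-order performance of a bank of window-trained CUSUMs is governed by coding with side information. For a Gaussian change of fixed size in high dimension, approaching the KL rate needs $w/d\to\infty$ when there are $o(d)$ members, whatever the loss or architecture.

The bounds do not cover networks that keep their weights between windows, as in the experiments of [1], or increments that vary with the threshold. The optimal banks use known $f_0$ and constructed estimators, and we do not claim that gradient descent finds them. The exact trade-off for general fusion with $M$ proportional to $d$ remains open.

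## Appendix A. Proofs

**Proof of Lemma 4.1.** Let $W_t^j=\sum_{n\le t}\eta_n^j$. The strong law for stationary, finitely dependent sequences gives $W_t^j/t\to m_j(\theta)$. Since $S_t^j=W_t^j-\min_{0\le n\le t}W_n^j$, we get $S_t^j/t\to m_j(\theta)^+$. Therefore $t^{-1}\max_{n\le t}\Psi(S_n)\to\Psi(m(\theta)^+)$ almost surely. This gives $\liminf\tau_b/b\ge1/\Psi(m(\theta)^+)$, and Fatou's lemma finishes the proof. ∎

**Proof of Lemma 4.2.** Let $P_\nu^n=\int f_\theta^{\otimes n}d\nu$, and let $q(x\mid y)$ be the conditional density of $X$ given $Y$ under $P_\nu^{w+1}$. Then
$$
K(\nu)=\mathbb E\log\frac{q(X\mid Y)}{f_0(X)}=\mathrm{KL}(P_\nu^{w+1}\|P_\nu^w\otimes f_0).
$$
So $K$ is finite, nonnegative and convex in $\nu$.

Let $Q$ be the order-$w$ Markov law with initial block $P_\nu^w$ and transition density $q$. The seeds keep their law and remain independent. By exchangeability of $P_\nu^{w+1}$, the process is stationary and every block of $w+1$ observations has law $P_\nu^{w+1}$. The chain of $w$-blocks has a positive $w$-step transition density. It is therefore irreducible and aperiodic, and $Q$ is mixing. In particular, the shift by $s$ is ergodic. As in Lemma 4.1, the ergodic theorem gives, $Q$-almost surely,
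$$
\frac{\Psi(S_t)}t\to v:=\Psi(m(\nu)^+),\qquad
\frac1t\log\frac{dQ}{d\mathbb P_0}(x_1,\ldots,x_t)\to K(\nu).
$$

Suppose $v>0$, and let $T$ be the least multiple of $s$ exceeding $(1+\varepsilon)b/v$. With $Q$-probability tending to one, $\Psi(S_T)>b$ and the log-likelihood ratio is at most $T(K(\nu)+\varepsilon)$. For large $b$, it follows that
$$
p:=\mathbb P_0\{\Psi(S_T)>b\}\ge\tfrac12e^{-T(K(\nu)+\varepsilon)}.
$$
Run a fresh copy of the ensemble on each successive block of $T$ observations. These copies are independent. The original statistics dominate them, because the recursion is monotone and nonnegative. Hence $\mathbb E_0\tau_b\le T/p$. Letting $b\to\infty$ and then $\varepsilon\to0$ gives $av\le K(\nu)$.

A point mass with positive drift now shows that $a<\infty$. The case $v=0$ is then immediate. ∎

**Proof of Theorem 4.3.** Put $G(\theta)=a\Psi(m(\theta)^+)$. Lemma 4.1, and (1) for point masses, give
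$$
\mathrm{KL}(\theta)-\Delta\le\Gamma(\theta)\le G(\theta)\le\mathrm{KL}(\theta).\tag{3}
$$

(a) Set $m_0=0$. Assign $\theta$ to the first $j\in\{0,\ldots,M\}$ that maximizes $m_j(\theta)$. For a prior on cell $j$, (1) gives $\int G\,d\nu=am_j(\nu)\le K(\nu)$. Thus $I_w(\nu)\le\int(\mathrm{KL}-G)\,d\nu\le\Delta$.

(b) For $P\subseteq\{1,\ldots,M\}$, let $\mathcal C_P$ be the set of nonnegative vectors $\lambda$ supported on $P$ such that
$$
\langle\lambda,m(\nu)\rangle\le K(\nu)\quad\text{for every prior }\nu.
$$
Let $\Theta_P$ be the set of $\theta$ with $\{j:m_j(\theta)>0\}=P$. For $\theta\in\Theta_P$, put $\sigma(\theta)=\sup_{\lambda\in\mathcal C_P}\langle\lambda,m(\theta)\rangle$. This is at most $\mathrm{KL}(\theta)$.

We claim that $\sigma(\theta)\ge G(\theta)$. Minimize $tK(\nu)$ over the finite measures $t\nu$, $t\ge0$, subject to $tm_j(\nu)\ge m_j(\theta)$ for $j\in P$. The objective is convex in $t\nu$, the constraints are linear, and twice the point mass at $\theta$ is strictly feasible. Every feasible measure satisfies
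$$
tK(\nu)\ge a\Psi(tm(\nu)^+)\ge G(\theta).
$$
By Lagrange duality under Slater's condition, some $\lambda\ge0$ supported on $P$ satisfies
$$
t\{K(\nu)-\langle\lambda,m(\nu)\rangle\}+\langle\lambda,m(\theta)\rangle\ge G(\theta)\quad\text{for all }t,\nu.
$$
Letting $t\to\infty$ shows that $\lambda\in\mathcal C_P$. Taking $t=0$ proves the claim.

On the span of $\mathcal C_P$, define the seminorm
$$
\|\lambda\|=\sup\{|\langle\lambda,m(\theta)\rangle|/\sigma(\theta):\theta\in\Theta_P,\ \sigma(\theta)>0\},
$$
with an empty supremum equal to zero. It is at most $1$ on $\mathcal C_P$, because these inner products are nonnegative there. The volume bound, applied modulo the null space of the seminorm, gives an $\varepsilon$-net inside $\mathcal C_P$ with at most $(1+2/\varepsilon)^{|P|}$ points. Every $\theta\in\Theta_P$ thus has a net point $\lambda$ with
$$
\langle\lambda,m(\theta)\rangle\ge(1-\varepsilon)\sigma(\theta)\ge(1-\varepsilon)G(\theta).
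$$

Over all $P$ there are at most $(2+2/\varepsilon)^M$ net points. Assign $\theta$ to the first one with $\langle\lambda,m(\theta)\rangle\ge(1-\varepsilon)G(\theta)$. A prior on one cell satisfies $(1-\varepsilon)\int G\,d\nu\le K(\nu)$, and (3) gives the result.

(c) Define $V_0^j=0$ and $V_t^j=(1+V_{t-1}^j)e^{\eta_t^j}$. Under $\mathbb P_0$, $\sum_jV_t^j-Mt$ is a martingale. At the alarm, $\sum_jV_t^j\ge e^b$. If the ARL is finite, optional stopping at $\tau_b\wedge n$ and Fatou's lemma give $e^b\le M\mathbb E_0\tau_b$.

Next, $m_j(\theta)=\mathrm{KL}(\theta)-r_j(\theta)$. Suppose this is positive, and put $n=\lceil(1+\varepsilon)b/m_j(\theta)\rceil$. Cut the post-change data into blocks of length $w+n$. In each block, the last $n$ increments of member $j$ sum to more than $b$ with probability $1-o(1)$. These events are independent of each other and of the pre-change data, and each forces an alarm. The expected delay is therefore at most $(1+o(1))(w+n)$. Let $\varepsilon\to0$.

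Where no $m_j(\theta)$ is positive, $\mathrm{KL}(\theta)\le\min_jr_j(\theta)$, so the deficit bound at $\theta$ holds for every bank. ∎

**Proof of Lemma 4.4.** Scale so that $\ell=2$, and fix $\varepsilon>0$. Take a nearly optimal packing of a large cube, dilate it slightly, add a margin and repeat it periodically. This gives a set of period $T$ with minimum distance strictly above $2$, having $n\ge(1-\varepsilon)\mathsf p_dT^d/\omega_d$ points per period.

Tile space by cubes of a small side $\zeta$ that divides $T$. Select, periodically, one cube containing each packing point. For small $\zeta$, the selected cubes are at mutual distance at least $2$. The $(T/\zeta)^d$ grid translates of this pattern, counted with multiplicity, contain every cube exactly $n$ times.

For small $\varrho$, a cube can be covered by $nk$ balls of radius $\varrho$ centered in it, where $k$ is an integer and
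$$
nk\le(1+\varepsilon)\mathsf c_d\zeta^d/(\omega_d\varrho^d).
$$
Give each translate $k$ colors of its own. Every cube then has $nk$ colors available. Assign one to each of its centers, periodically. Each color class is $2$-separated, and the number of colors is
$$
k(T/\zeta)^d\le\frac{1+\varepsilon}{1-\varepsilon}\,\frac{\mathsf c_d}{\mathsf p_d}\,\varrho^{-d}.\qquad∎
$$

**Proof of Theorem 4.5.** Put $z=\sqrt w\,\theta$. The rescaled window average is $z+Z$, with $Z\sim\mathcal N(0,I_d)$. Define
$$
r_M=\frac{4\log M}{d}\left(\frac{\mathsf c_d}{\mathsf p_dM}\right)^{2/d},\quad\text{so that}\quad
\frac{\mathsf c_d}{\mathsf p_d}\left(\frac{2\log(1/r_M)}{r_M}\right)^{d/2}\sim M.\tag{4}
$$
We show that $2w\Delta^{\rm bank}\sim r_M$. None of the error terms depends on $w$.

*Upper bound.* Take $\varrho=(1+\varepsilon)^2\sqrt{r_M}$ and $\ell=(1+\varepsilon)\sqrt{8\log(1/r_M)}$. By (4), Lemma 4.4 uses at most $M$ sets when $M$ is large. Let $\hat z_j$ be the point of set $j$ nearest to $z+Z$.

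Given $z$, choose a set with a point within $\varrho$ of $z$. If $|Z|<\ell/2-\varrho$, then $\hat z_j$ is that point. In all cases, $|\hat z_j-z|\le2|Z|+\varrho$. Hence
$$
\mathbb E|\hat z_j-z|^2\le\varrho^2+e^{-(1-o(1))\ell^2/8}=((1+\varepsilon)^4+o(1))r_M.
$$
The estimator $\mathcal N(\hat z_j/\sqrt w,I_d)$ has KL risk $\mathbb E|\hat z_j-z|^2/(2w)$. Apply Theorem 4.3(c) and let $\varepsilon\to0$.

*Lower bound.* Suppose that for a fixed $c\in(0,1)$ and arbitrarily large $M$, some bank has $2w\Delta\le r:=cr_M$. Let $e_\nu(t)$ be the minimum mean squared error for estimating $z\sim\nu$ from $\sqrt t\,z+Z$. It is nonincreasing in $t$. The identity $\frac{d}{dt}I(z;\sqrt t\,z+Z)=e_\nu(t)/2$ of [16] gives
$$
2wI_w(\nu)=w\int_1^{1+1/w}e_\nu(t)\,dt.
$$
Fix $\varepsilon\in(0,1)$. Every prior on a cell from Theorem 4.3(a) therefore satisfies
$$
e_\nu(2)\le r,\qquad e_\nu(1+\varepsilon)\le r/\varepsilon.\tag{5}
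$$

First take the uniform prior on two points of a cell at distance $u$. Any test between them errs with probability at least $\bar\Phi(u\sqrt t/2)$, where $\bar\Phi$ is the normal tail. Thus
$$
(u^2/4)\,\bar\Phi(u\sqrt{1+\varepsilon}/2)\le r/\varepsilon.
$$
Consider $u\le1$ and $u>1$ separately. For small $r$, either $u\le C_\varepsilon\sqrt r$ or $u\ge\ell:=(1-\varepsilon)\sqrt{8\log(1/r)}$. So each cell splits into clusters of diameter at most $C_\varepsilon\sqrt r$, at mutual distance at least $\ell$.

Next fix a cluster and a point $z_0$ in it. For every $z$ in the cluster, the density of $\sqrt2z+Z$ at $y$ is at least
$$
\phi(y-\sqrt2z_0)\exp\{-C_\varepsilon\sqrt{2r}\,|y-\sqrt2z_0|-C_\varepsilon^2r\},
$$
where $\phi$ is the standard normal density. This common lower bound has integral $1-o(1)$. Every prior on the cluster consequently has
$$
e_\nu(2)\ge(1-o(1))\,\mathbb E_\nu|z-\mathbb E_\nu z|^2.
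$$
The supremum of this variance over such priors is the squared radius of the smallest enclosing ball. Indeed, the center of that ball is a convex combination of the points where its boundary meets the closure of the cluster. By (5), each cluster lies in a ball of radius $\varrho=(1+\varepsilon)\sqrt r$.

These balls cover $\mathbb R^d$, and the centers belonging to one cell are $(\ell-2\varrho)$-separated. Counting the balls that meet $[0,T]^d$ and letting $T\to\infty$ gives
$$
M+1\ge\frac{\mathsf c_d}{\mathsf p_d}\left(\frac{\ell-2\varrho}{2\varrho}\right)^d
\sim\left(\frac{1-\varepsilon}{1+\varepsilon}\right)^dc^{-d/2}M.
$$
For small $\varepsilon$, this is a contradiction. ∎

**Proof of Theorem 4.7.** *Lower bounds.* Let $\theta$ be uniform on the ball, and let $J$ be its cell in a partition into $L$ cells. Write $\mathsf h$ for differential entropy. The Gaussian capacity bound gives $I(\theta;Y)\le\frac d2\log(1+w\delta^2/d)$. Hence
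$$
\mathsf h(\theta\mid Y,J)\ge\log(\omega_d\delta^d)-\tfrac d2\log(1+w\delta^2/d)-\log L.
$$
The observation $X$ equals $\theta$ plus independent standard Gaussian noise. Apply the entropy power inequality conditionally on $(Y,J)$, and then Jensen's inequality:
$$
I(\theta;X\mid Y,J)\ge\frac d2\log\left(1+\frac{e^{2\mathsf h(\theta\mid Y,J)/d}}{2\pi e}\right)
\ge\frac d2\log\left(1+\frac{\beta_d\delta^2L^{-2/d}}{d+w\delta^2}\right).
$$
The left side is an average of $I_w(\nu)$ over priors on single cells. Theorem 4.3(a) gives (2), and hence the lower limit for banks.

If $M=o(d)$, Theorem 4.3(b) has $\log L=o(d)$ for each fixed $\varepsilon$. Letting $d\to\infty$ and then $\varepsilon\to0$ gives the lower limit for $\Delta^{\rm any}$.

*Upper bounds.* When $R=0$, use one member, which multiplies the window average by $w\delta^2/(d+w\delta^2)$. Its plug-in KL risk is at most $d\delta^2/(2(d+w\delta^2))$.

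Now let $R>0$, and put $z=\sqrt d\,\theta/\delta$. Fix $0<R'<R$, $0<\kappa'<\kappa$ and $\varepsilon\in(0,1)$. For large $d$, we can add noise to the rescaled window average to obtain an observation $\mathcal N(z,I_d/\kappa')$. Averaging an estimator over the added noise can only lower its quadratic risk.

Apply Lemma 4.6(ii) to $z\sim\mathcal N(0,(1+\varepsilon)I_d)$. It gives at most $e^{R'd}$ estimators whose least quadratic risk has mean at most $dD$, where
$$
D=\frac{(1+\varepsilon)e^{-2R'}}{1+(1+\varepsilon)\kappa'}+\varepsilon.
$$
By Markov's inequality, the set $E$ on which the least risk is at most $d(D+\varepsilon)$ has Gaussian measure at least $c=\varepsilon/(D+\varepsilon)$. For large $d$, it therefore occupies a fraction at least $c/2$ of some centered sphere $\Sigma$ with radius in $[\sqrt d,2\sqrt d]$.

Project the estimators onto the ball bounded by $\Sigma$. This does not increase their risks on $\Sigma$. The risks are now $Cd$-Lipschitz on $\{|z|\le3\sqrt d\}$, with $C\ge1$ independent of $d$. To see this, note that the loss is $O(d)$ and is $O(\sqrt d)$-Lipschitz in $z$. Moreover, the observation laws at $z$ and $z'$ differ by at most $\sqrt{\kappa'}|z-z'|$ in total variation.

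Put $\zeta=\varepsilon/C$, and take a $\zeta$-net of $\Sigma$ with $e^{O(d\log d)}$ points. A random rotation of $E$ contains a given net point with probability at least $c/2$. By a union bound, some $O(d\log d)$ rotations cover the net. The rotated estimators have least risk at most $d(D+3\varepsilon)$ at every point within $\zeta$ of $\Sigma$.

Every $z$ with $|z|\le\sqrt d$ reaches $\Sigma$ by moving at most $3\sqrt d$ along the first axis. So $O(\sqrt d)$ translates of the rotated family give the same risk bound throughout this ball. We have used $\mathrm{poly}(d)\,e^{R'd}\le M$ estimators. Their least plug-in KL risk is at most $\delta^2(D+3\varepsilon)/2$. Apply Theorem 4.3(c), and let $R'\to R$, $\kappa'\to\kappa$ and $\varepsilon\to0$. ∎

**Proof of Theorem 4.8.** The function $D_\pi$ is nonincreasing, and it is convex by time sharing. For an admissible $U$,
$$
I(A;X\mid Y,U)=I(A;X\mid Y)-I(U;X\mid Y)\ge I(A;X\mid Y)-R.
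$$
Thus $D_\pi(0)=I(A;X\mid Y)$, and $D_\pi$ is continuous on $[0,\infty)$.

*Lower bounds.* Draw $\theta=(A_1,\ldots,A_d)\sim\pi^{\otimes d}$, and let $J$ be its cell among $L$ cells. Here subscripts on $X$ and $Y$ denote coordinates. Put $U_i=(J,Y_{-i},X_{<i})$, which is independent of $(X_i,Y_i)$ given $A_i$. The chain rule gives
$$
I(\theta;X\mid Y,J)=\sum_iI(A_i;X_i\mid Y_i,U_i).
$$
Given $A_{<i}$, the vector $X_{<i}$ is independent of $(A_i,J,Y)$. So $H(A_i\mid Y_i,U_i)\ge H(A_i\mid J,Y,A_{<i})$, and
$$
\sum_iI(A_i;U_i\mid Y_i)\le H(\theta\mid Y)-H(\theta\mid Y,J)\le\log L.
$$
By convexity, $I(\theta;X\mid Y,J)\ge dD_\pi(d^{-1}\log L)$. Parts (a) and (b) of Theorem 4.3 give the two lower limits, since $\sup_\theta\mathrm{KL}(\theta)=O(d)$.

*Upper bounds.* Put $D=\sup_\pi D_\pi(R)$. For $R=0$, apply the minimax theorem to one coordinate, with estimates in the convex hull of the $p_\alpha$. It gives an estimator with risk at most $D$ at every $\alpha$. Use its product over the coordinates.

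For $R>0$, fix $\varepsilon>0$. For each $\pi$, continuity gives a $U$ with $I(A;U\mid Y)<R$ and $I(A;X\mid Y,U)<D+\varepsilon$. Apply Lemma 4.6(i) with reproduction $g(u,y)=\mathbb P(X\in\cdot\mid u,y)$ and distortion $\mathrm{KL}(p_\alpha\|g)$. We obtain a block length $n$ and $N<e^{nR}$ estimators whose least risk has mean below $n(D+\varepsilon)$ under $\pi^{\otimes n}$. This strict inequality persists in a neighborhood of $\pi$. By compactness, finitely many codes serve all $\pi$.

For each code and each permutation of the coordinates, cut the coordinates into blocks of length $n$, using $p_0$ on the remainder. Choosing one estimator per block gives $N^{\lfloor d/n\rfloor}$ product estimators.

Fix $\theta$, use a code that serves its empirical distribution, and choose the permutation uniformly. Each block is sampled without replacement, so its law is within $n^2/d$ in total variation of i.i.d. sampling. The expected least risk is at most $d(D+\varepsilon)+O(1)$. By Markov's inequality, the least risk is at most $d(D+2\varepsilon)$ with probability bounded away from zero. Since $|\Theta|=|\mathcal A|^d$, some $O(d)$ permutations serve every $\theta$. We have used $O(d)e^{R'd}$ estimators for some $R'<R$, which is at most $M$ for large $d$. Apply Theorem 4.3(c).

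*Sum rule.* Use the increments $\log(p_\alpha/p_0)$ on each coordinate $i$, and take $\Psi=\sum_i\max_\alpha S^{i,\alpha}$. Time reversal and Ville's inequality give $\mathbb P_0(S_t^{i,\alpha}>u)\le e^{-u}$. The coordinates are independent, so $\sup_t\mathbb E_0e^{(1-\varepsilon)\Psi(S_t)}<\infty$. A union bound over time gives $\log\mathrm{ARL}\ge(1-\varepsilon)b-O(1)$.

After the change, $\Psi(S_t)$ dominates the exact CUSUM for $f_\theta$. Its delay is thus at most $(1+o(1))b/\mathrm{KL}(\theta)$, and the deficit is zero. ∎

**Proof of Theorem 4.9.** For pairwise increments, each $m_j$ is a polynomial of degree at most two. Put $m_0=0$ and $F_j=\mathrm{KL}-am_j$. By (3), every $F_j$ is nonnegative on $\Theta$, and $\min_jF_j\le\Delta$. Also
$$
F_j'''(\theta)=\frac{2\theta-1}{\theta^2(1-\theta)^2}\ge3.
$$
Take $M+2$ equally spaced points of $[0.7,0.9]$, including the endpoints. Two of them, $\theta_1<\theta_2$, have $F_j\le\Delta$ for the same $j$. Their distance $u$ is at least $0.2/(M+1)$.

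The third divided difference of $F_j$ at $0.6,\ \theta_1,\ (\theta_1+\theta_2)/2,\ \theta_2$ is at least $1/2$. The first and third nodes have negative coefficients. The other two have coefficients at most $20/u^2$. Hence $1/2\le40\Delta/u^2$, which is the lower bound.

For the upper bound, put $\ell^2=32\log M/w$. Member $j$ rounds the window average $\bar x$ to $\ell(\mathbb Z+j/M)$ and clips the result to $\Theta$. For each $\theta$, some member has a grid point within $\ell/(2M)\le\ell/4$ of $\theta$. It selects this point if $|\bar x-\theta|<\ell/4$. Otherwise its error is at most $3|\bar x-\theta|$. By the Cauchy–Schwarz and Hoeffding inequalities, its squared error has mean at most
$$
\frac{\ell^2}{4M^2}+9\left(\mathbb E_\theta|\bar x-\theta|^4\right)^{1/2}\left(2e^{-w\ell^2/8}\right)^{1/2}\le\frac{C\log M}{wM^2}.
$$
On $\Theta$, the KL divergence between two Bernoulli laws is at most a constant times the squared difference of their parameters. Theorem 4.3(c) completes the proof. ∎
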